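\documentclass{article}
\usepackage[a4paper, total={5.5in, 8in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\pf}{\noindent\underline{\bf Proof} : }
\newcommand{\qed}{\hfill$\square$\medskip}

\title{A Capacity Formula for Optimal Estimation and Inference in High-dimensional Poisson Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
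\noindent Counts that span several orders of magnitude fall outside the usual theory of sparse Poisson regression, which keeps the linear predictor bounded. We find the exact asymptotic minimax constants for estimation and for confidence intervals under a known Gaussian design, allowing the conditional mean $\mu$ to be polynomially large. The optimal squared estimation error is the root $v$ of the equation $n\E\log(1+v\mu)=2k\log(p/k)$. The optimal variance for a linear functional is obtained by replacing the Fisher information $\E\mu$ with $\E\{\mu/(1+v\mu)\}$. Thus a correctly specified Poisson model behaves like a negative binomial model with dispersion $v$. The two formulas have a phase transition in the signal strength, and we evaluate them below, at and above it. Above the transition the Cram\'er--Rao bound is too optimistic by a polynomial factor. Our procedures attain both constants without knowing the signal strength. We apply them to direct and indirect effects in mediation analysis.
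\end{abstract}

\section{Introduction}
\label{sec: intro}
In regression with a count outcome, some observations are far more informative than others. A Poisson count with mean $\mu$ measures its linear predictor with variance about $1/\mu$, and under the log link a moderate signal makes these variances very unequal. We study the consequences in the model
\begin{equation}
y_i\mid X_i\sim \text{Poisson}(e^{X_i\T\beta}),\qquad X_i\sim N(0,\Sigma),\qquad 1\le i\le n,
\label{eq: model}
\end{equation}
where the observations are independent and $\beta\in\R^p$ has at most $k$ nonzero entries. We call $r=(\beta\T\Sigma\beta)^{1/2}$ the signal strength and write $s=k\log(p/k)$.

\vspace{2mm}
\noindent \citet{RG} constructed confidence intervals (CIs) for linear functionals $x_*\T\beta$ in sparse Poisson regression and used them for mediation analysis. They assume that $\max_i|X_i\T\beta|$ is bounded, and they ask how this can be relaxed. In model \eqref{eq: model} the assumption forces $r\to0$. Their bias correction weights each residual by the reciprocal of its fitted mean. With the population projection direction, it has variance of order $e^{r^2/2}/n$ for a unit loading with $x_*\T\beta=0$. The Cram\'er--Rao bound is of order $e^{-r^2/2}/n$.

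\vspace{2mm}
\noindent It is not clear that the second quantity is the right target. The Fisher information comes from roughly $ne^{-r^2/2}$ observations, and these may be too few to locate the support of $\beta$. We therefore ask how accurately $\beta$ can be estimated, and how short a valid CI can be, as a function of $(n,p,k,r)$.

\subsection{Main Results and Contributions}
Let $g\sim N(0,1)$. Define $\CC_r$, $v=v(r)$ and $I=I(r)$ by
\begin{equation}
\CC_r(x)=\frac12\E\log(1+xe^{rg}),\qquad n\,\CC_r(v)=k\log\frac pk,\qquad I=\E\frac{e^{rg}}{1+ve^{rg}}.
\label{eq: capacity}
\end{equation}
The quantity $n\CC_r(x)$ is the Shannon capacity of $n$ Gaussian channels with input power $x$ and noise variances $e^{-X_i\T\beta}$. The middle equation matches this capacity to the entropy of the support. Our results hold for $1\le r\le A\sqrt{\log(n/s)}$, with $A$ any constant. When $s\le n^{1-c}$, this covers conditional means of any polynomial order in $n$. Under the conditions of section \ref{sec: theory} we prove the following.
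\begin{enumerate}
\item The minimax squared error for estimating $\beta$ is $(1+o(1))v$ (Theorem \ref{thm: estimation}).
\item For $r\to\infty$, the optimal length of a CI for $x_*\T\beta$ is $(2+o(1))z_{\alpha/2}\V^{1/2}$, where
\begin{equation}
\V=\frac{x_*\T\Sigma^{-1}x_*-(x_*\T\beta)^2/r^2}{nI}
\label{eq: V}
\end{equation}
(Theorems \ref{thm: upper} and \ref{thm: lower}).
\item The formulas change form near $r=\sqrt{2\log(n/s)}$. For $r=\theta\sqrt{2\log(n/s)}$,
\begin{equation}
v=\Big(\frac sn\Big)^{\varphi(\theta)+o(1)},\qquad \frac1{nI}\asymp\frac vs,\qquad
\varphi(\theta)=\begin{cases}1+\theta^2,&\theta\le1,\\ 2\theta,&\theta>1.\end{cases}
\label{eq: exponents}
\end{equation}
Proposition \ref{prop: phases} gives the constants. For $\theta>1$ the optimal variance exceeds the Cram\'er--Rao bound by the factor $(n/s)^{(\theta-1)^2+o(1)}$.
\end{enumerate}
The reason for \eqref{eq: V} is that small coefficients of total squared size just below $v$ cannot be located by any method. They then act as a random effect of variance $v$ in the linear predictor, so no count is worth more than $1/v$ units of information.

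\vspace{2mm}
\noindent Two arguments give the exact constants. For the upper bounds, we show that $\beta$ lies within distance $(1+o(1))\sqrt v$ of the span of a few posterior draws. For the lower bound on CIs, we move $\beta$ along a circle on which the score of a sparse mixture is conditionally Gaussian. This avoids the usual requirement that the whole mixture be undetectable.

\subsection{Related Work}
Bias-corrected inference originates with \citet{ZZ}, \citet{vdG} and \citet{JM14}. \citet{CG} found minimax CI lengths in linear regression, \citet{JM18} treated known Gaussian designs, and \citet{JvdG} proved Cram\'er--Rao type efficiency bounds for sparse linear and graphical models. \citet{SUI} and \citet{CLM} cover Poisson regression with Gaussian design when $p$ is proportional to $n$ and the signal strength is bounded. The closest work on growing signal strength that we know is \citet{LR}, which gives finite-sample guarantees for the Poisson maximum likelihood estimator. We are not aware of earlier minimax constants for the sparse model with growing signal strength.

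\vspace{2mm}
\noindent The constant $2k\log(p/k)$ is due to \citet{DJHS} in the Gaussian sequence model. For linear regression with independent Gaussian covariates, see \citet{SC} and \citet{GGWM}. It is the linearization of \eqref{eq: capacity}. \citet{Ver} showed that linear regression risks grow exponentially in $s/n$ when $s\gg n$. The nonlinearity in \eqref{eq: capacity} is related, but it appears when $s\ll n$.

\vspace{2mm}
\noindent Our least favorable prior is a sparse superposition code \citep{JB}. Lemma \ref{lem: nothing} is an all-or-nothing statement of the kind proved by \citet{RXZ} and \citet{LBM} in other sparse models, and its proof sorts supports by overlap as in \citet{JB} and \citet{ScC}. The averaged posterior is the progressive mixture of \citet{YB} and \citet{Cat}. We also use iterative hard thresholding \citep{BD} and the conditional randomization idea of \citet{CFJL}. The function $\varphi$ in \eqref{eq: exponents} is the free energy of the random energy model \citep{Der}.

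\subsection{Organization and Notation}
Section \ref{sec: method} describes the procedures, and section \ref{sec: theory} states their properties and the lower bounds. Section \ref{sec: mediation} concerns mediation analysis. Section \ref{sec: discussion} lists limitations, and section \ref{sec: proofs} contains the proofs.

\vspace{2mm}
\noindent On $\R^p$ we use $\langle a,a'\rangle=a\T\Sigma a'$ and $\|a\|=\langle a,a\rangle^{1/2}$, so that $r=\|\beta\|$. Orthogonality, and the projection $\Pi_\LL$ onto a subspace $\LL$, refer to this inner product. The projection onto the line through $b$ is $\Pi_b$. The Euclidean norm is $\|\cdot\|_2$, and $\|\cdot\|_0$ counts nonzero entries. The map $\mathcal T_k$ keeps the $k$ entries of largest absolute value. We put $\delta=s/n$ and $R=A\sqrt{\log(1/\delta)}$. The standard normal density, distribution function and upper $\alpha$-quantile are $\phi$, $\Phi$ and $z_\alpha$. For positive sequences, $a_n\sim b_n$ means $a_n/b_n\to1$.

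\section{Estimation and Inference for Linear Functionals}
\label{sec: method}
We split the sample into $K\ge5$ blocks of size $n_0=\lfloor n/K\rfloor$. The procedures use $k$, $\Sigma$ and a second tuning constant $M\ge 1$.

\vspace{2mm}
\noindent The basic step limits the influence of large counts. Given a center $b$ and a cap $L>0$, let $w(x)=\min(e^{x\T b},L)$ and $w_i=w(X_i)$. Draw $\widetilde y_i\sim\text{Binomial}(y_i,w_ie^{-X_i\T b})$. The thinned counts again follow a Poisson regression:
\begin{equation}
\widetilde y_i\mid X_i\sim\text{Poisson}(\mu_\beta(X_i)),\qquad \mu_a(x)=w(x)e^{x\T(a-b)}.
\label{eq: thinned}
\end{equation}
From a batch $B$ of observations we form the corrected vector
\begin{equation}
z=b+\{\E\, w(X)XX\T\}^{-1}\frac1{|B|}\sum_{i\in B}X_i(\widetilde y_i-w_i).
\label{eq: z}
\end{equation}

\subsection{Initial Estimator}
\label{sec: initial}
This stage uses block 1. Let $h(\eta)$ be the mean of $\log(1+y)$ when $y\sim\text{Poisson}(e^\eta)$. Put $G(a)=\Sigma^{-1}\E\{Xh(X\T a)\}$, which equals $a\,\E h'(\|a\|g)$. Let $\widehat G$ be the average of $\Sigma^{-1}X_i\log(1+y_i)$ over half of the block. Set $b=G^{-1}(\mathcal T_k\widehat G)$ and $\widehat v=v(\|b\|)$. The value $\widehat v$ is not changed afterwards.

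\vspace{2mm}
\noindent Let $D_j=2^jM\widehat v^{1/2}$, and let $J$ be the smallest integer with $D_J\ge\delta^{1/3}$. For $j=J,\ldots,1$, compute \eqref{eq: z} with the current center, the cap $D_j^{-2}$ and $\lfloor n_0/(4j^2)\rfloor$ new observations, and update
\begin{equation}
b\leftarrow \|\Pi_bz\|\,\frac{\mathcal T_kz}{\|\mathcal T_kz\|}.
\label{eq: update}
\end{equation}
The final $b$ is the initial estimator. All later stages use the cap $L=K/\widehat v$.

\subsection{Estimation of the Regression Vector}
\label{sec: refine}
Write $\|a\|_w^2=\E\{w(X)(X\T a)^2\}/\E w(X)$. Let $\NN$ be a maximal subset of
$$\{a:\|a\|_0\le k,\ \|a-b\|_w\le M^2\widehat v^{1/2}\}$$
whose points are separated by $\widehat v^{1/2}/\log(p/k)$ in $\|\cdot\|_w$. Blocks $4,\ldots,K$ form a training sample, whose size we call $n'$.
\begin{enumerate}
\item Put the uniform prior on $\NN$. Let $\pi_i$ be the posterior in model \eqref{eq: thinned} after $i-1$ training observations, and let $\bar\pi=\sum_{i\le n'}\pi_i/n'$.
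\item With $N=\lfloor k^{1/4}\rfloor$, draw $N^2$ independent points from $\bar\pi$. Let $\LL$ be the span of these points and $b$.
\item Compute \eqref{eq: z} on block 3 and return $\widehat\beta=\Pi_\LL z$.
\end{enumerate}

\subsection{Inference for Linear Functional}
\label{sec: LF}
Let $u=\Sigma^{-1}x_*$, so that $x_*\T\beta=\langle u,\beta\rangle$. We first compute \eqref{eq: z} on block 2 and replace $b$ by the projection of $z$ onto $\mathrm{span}(b,u)$. From here on $w$, $\widetilde y_i$ and $\NN$ refer to the new center. Put $u_\perp=u-\Pi_bu$, $e=u_\perp/\|u_\perp\|$ and $Z_i=X_i\T e$.

\vspace{2mm}
\noindent For $l=4,\ldots,K$, let $\widehat\beta^{(l)}$ be the estimator of section \ref{sec: refine} with two changes. Block $l$ is left out of the training sample, and each $a\in\NN$ is replaced by $a-\langle a,e\rangle e$. Because of the second change, $\widehat\beta^{(l)}$ does not use the $Z_i$. For $i$ in block $l$ define
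$$\widehat\epsilon_i=\frac{\widetilde y_i-\mu_{\widehat\beta^{(l)}}(X_i)}{1+\widehat vw_i}.$$
These are negative binomial scores with dispersion $\widehat v$. With sums over blocks $4,\ldots,K$, let
\begin{equation}
\mathcal J=\sum_i\frac{w_i}{1+\widehat vw_i},\qquad
\widehat{x_*\T\beta}=x_*\T b+\frac{\|u_\perp\|}{\mathcal J}\sum_iZ_i\widehat\epsilon_i,\qquad
\widehat\V=\frac{\|u_\perp\|^2}{\mathcal J^2}\sum_i\widehat\epsilon_i^{\,2}.
\label{eq: estimator}
\end{equation}
The CI is $\widehat{x_*\T\beta}\pm z_{\alpha/2}\widehat\V^{1/2}$.

\section{Theoretical Properties}
\label{sec: theory}
We assume (C1) and (C2) throughout. Condition (C3) is used only for lower bounds, and it holds when $\Sigma$ is the identity.
\begin{enumerate}
\item[(C1)] $\Sigma$ is known, and its eigenvalues lie between constants $c_0>0$ and $C_0$.
\item[(C2)] $p\ge n$, $k\to\infty$, $p/k\to\infty$ and $k\log(p/k)=o(n)$.
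\item[(C3)] There are at least $p/2$ covariates each of which is independent of all other covariates.
\end{enumerate}
The parameter space is $\Theta=\{\beta:\|\beta\|_0\le k,\ 1\le\|\beta\|\le R\}$. The lower bounds already hold on the neighborhoods
$$\Theta(\beta^0)=\{\beta:\|\beta\|_0\le k,\ \|\beta\|=\|\beta^0\|,\ \|\beta-\beta^0\|^2\le v(\|\beta^0\|)\}.$$
We measure the error of a center by $\err(b)=\|b-\beta\|+R\,\big|\|b\|-\|\beta\|\big|$.

\begin{proposition}
\label{prop: initial}
There are constants $C,\nu>0$, depending only on $(A,c_0,C_0)$, such that the following holds for fixed $K$ and $M$, uniformly over $\Theta$. The ratio $\widehat v/v$ tends to one in probability, and the initial estimator satisfies
$$\PP_\beta\{\err(b)>M\widehat v^{1/2}\}\le CKM^{-2\nu}+o(1).$$
\end{proposition}

\subsection{Guarantees for Estimation of \texorpdfstring{$\beta$}{beta}}
\begin{theorem}
\label{thm: estimation}
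{\rm (a)} There are slowly growing sequences $K=K_n$ and $M=M_n$ such that, for every $\varepsilon>0$,
$$\sup_{\beta\in\Theta}\PP_\beta\{\|\widehat\beta-\beta\|^2>(1+\varepsilon)v(\|\beta\|)\}\to0.$$
{\rm (b)} Suppose that {\rm (C3)} holds, $\beta^0\in\Theta$ and $\|\beta^0\|_0=o(k)$. For every $\varepsilon>0$,
$$\inf_{\widetilde\beta}\sup_{\beta\in\Theta(\beta^0)}\PP_\beta\{\|\widetilde\beta-\beta\|^2>(1-\varepsilon)v(\|\beta\|)\}\to1,$$
where the infimum is over all estimators.
\end{theorem}

\subsection{Guarantees for Inference for \texorpdfstring{$x_*\T\beta$}{a linear functional}}
Fix a sequence $r_n\to\infty$ and constants $c_1,C_1>0$. For a loading $x_*\ne0$, let $\Theta_*$ be the set of $\beta\in\Theta$ with
\begin{equation}
r\ge r_n,\qquad s\,v(r)\le C_1,\qquad |\langle u,\beta\rangle|\le(1-c_1)\|u\|\,\|\beta\|.
\label{eq: star}
\end{equation}
Since $v\le3s/n$, the second condition follows from the usual requirement $k\log p=o(\sqrt n)$. The third says that $u$ is not nearly parallel to $\beta$, and it is automatic when $x_*\T\beta=0$. The loading may be dense.

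\begin{theorem}
\label{thm: upper}
There are slowly growing sequences $K=K_n$ and $M=M_n$ such that, uniformly over $x_*\neq0$ and $\beta\in\Theta_*$,
$$\frac{\widehat{x_*\T\beta}-x_*\T\beta}{\widehat\V^{1/2}}\longrightarrow_d N(0,1)\qquad\text{and}\qquad \widehat\V\le\{1+o_P(1)\}\V,$$
with $\V$ defined in \eqref{eq: V}.
\end{theorem}

\begin{theorem}
\label{thm: lower}
Suppose that {\rm (C3)} holds and $k\le p^{1/2-c}$ for some $c>0$. Let $\beta^0\in\Theta$ satisfy the third condition in \eqref{eq: star}, and let $\|\beta^0\|_0+\|u\|_0=o(k)$. Evaluate $\V$ at $\beta^0$. Then, for every sequence of estimators $\widetilde\psi$ and every $x>0$,
$$\limsup_{n\to\infty}\ \inf_{\beta\in\Theta(\beta^0)}\PP_\beta\{|\widetilde\psi-x_*\T\beta|\le x\V^{1/2}\}\le2\Phi(x)-1.$$
\end{theorem}

\noindent Suppose that, uniformly over $\Theta(\beta^0)$, a CI has asymptotic coverage at least $1-\alpha$ and has length at most $2x\V^{1/2}$ with probability tending to one. Theorem \ref{thm: lower} applied to its midpoint gives $x\ge z_{\alpha/2}$. Hence the length in Theorem \ref{thm: upper} is optimal, constant included.

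\vspace{2mm}
\noindent Only the posterior sampling step is computationally expensive. If it is skipped and $\widehat\beta^{(l)}=b$, the procedure runs in polynomial time. For fixed $K$ and $M$, the same proof then gives coverage at least $1-\alpha-CKM^{-2\nu}-o(1)$, and length $O_P(\V^{1/2})$ outside the exceptional event of Proposition \ref{prop: initial}.

\subsection{The Phase Transition}
Define $t_n$ by $n\{1-\Phi(t_n)\}=s$. Then $t_n\sim\sqrt{2\log(n/s)}$, and about $s$ observations have mean above $e^{rt_n}$.

\begin{proposition}
\label{prop: phases}
{\rm (a)} If $r\ge1$ and $t_n-r\to a\in(-\infty,\infty]$, then
$$v\sim\frac{2s}{n\,\Phi(a)\,e^{r^2/2}},\qquad I\sim\Phi(a)\,e^{r^2/2}.$$
{\rm (b)} If $r/t_n\to\theta\in(1,\infty)$, then
$$v\sim\Big\{\frac{2\sin(\pi/\theta)}{\pi}\Big\}^{\theta}e^{-rt_n},\qquad \frac1{nI}\sim\frac{\theta v}{2s}.$$
\end{proposition}

\noindent The attainable fraction of the Fisher information thus falls from one to zero along the curve $\Phi(t_n-r)$. This happens at ordinary signal strengths. The exactly sparse simulation in \citet{RG} has $r\approx1.53$, while $t_n$ ranges from about $1.1$ at $n=250$ to about $1.7$ at $n=800$.

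\section{Application to Mediation Analysis}
\label{sec: mediation}
Consider the model of \citet{RG} without interaction, with exposure $T_i$ and mediator vector $\mathbf M_i$:
$$y_i\sim\text{Poisson}\big(e^{\mathbf M_i\T\beta_0+T_i\beta_1}\big),\qquad \mathbf M_i=\gamma T_i+E_i.$$
Let $T_i\sim N(0,1)$ and $E_i\sim N(0,\Sigma_E)$ be independent, with $\gamma\neq0$ and $\Sigma_E$ known. This is model \eqref{eq: model} with $X_i=(\mathbf M_i\T,T_i)\T$ and $r^2=(\beta_1+\gamma\T\beta_0)^2+\beta_0\T\Sigma_E\beta_0$. Put $\Gamma=\gamma\T\Sigma_E^{-1}\gamma$. We test each effect by checking whether its CI contains zero.

\begin{proposition}
Suppose that $\beta\in\Theta$ satisfies the first two conditions in \eqref{eq: star}. The tests of $\beta_1=0$ and of $\gamma\T\beta_0=0$ have asymptotic level $\alpha$. For fixed $t>0$, their asymptotic power is at least $\Phi(t-z_{\alpha/2})$ at the respective alternatives
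$$|\beta_1|=t\sqrt{\frac{1+\Gamma}{nI}}\qquad\text{and}\qquad|\gamma\T\beta_0|=t\sqrt{\frac{\Gamma}{nI}}.$$
\end{proposition}

\noindent This follows from Theorem \ref{thm: upper}, because $x_*\T\Sigma^{-1}x_*$ equals $1+\Gamma$ for the direct effect and $\Gamma$ for the indirect effect. If $\Sigma_E$ is diagonal, $\|\gamma\|_0=o(k)$ and $k\le p^{1/2-c}$, then Theorem \ref{thm: lower} shows that both CIs have optimal length.

\section{Discussion}
\label{sec: discussion}
Equation \eqref{eq: capacity} determines the best estimation error and the best CI length on both sides of the transition. The results require a known Gaussian design and a known bound $k$ on the sparsity. In particular, section \ref{sec: mediation} does not account for estimating $\gamma$. The lower bound for CIs concerns sparse $u$ and $k\le p^{1/2-c}$. Loadings parallel to $\beta$ and quadratic functionals are not treated.

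\vspace{2mm}
\noindent We attain the rates in polynomial time, but our procedure for the exact constants samples from a posterior on exponentially many points. We do not know whether an efficient algorithm can attain the constants above the transition.

\newpage
\section{Proofs}
\label{sec: proofs}
We argue along an arbitrary sequence of parameters, which gives uniformity, and we take $n$ large. Constants $c,C$ depend only on $(A,c_0,C_0)$. The symbols $O$, $o$ and $\asymp$ may also depend on quantities held fixed, such as $K$, $M$ and $\varepsilon$.

\subsection{Preliminary Lemmas}
\begin{lemma}
\label{lem: capacity}
There is $\nu\in(0,1)$ such that the following hold for $0\le r\le2R$.
\begin{enumerate}
\item[\rm(a)] For $0<x\le x'\le\delta^{1/2}$,
$$(x'/x)^\nu\le\frac{\CC_r(x')}{\CC_r(x)}\le\frac{x'}x,\qquad c\,\CC_r(x)\le\E\min(1,xe^{rg})\le C\,\CC_r(x).$$
\item[\rm(b)] $\delta^C\le v(r)\le3\delta$ and $c\delta\le v(r)I(r)\le2\delta$.
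\item[\rm(c)] The derivatives in $r$ of $\log\CC_r(x)$, $\log v(r)$ and $\log I(r)$ are at most $2r$ in absolute value.
\end{enumerate}
\end{lemma}
\pf The function $F(\xi)=\log(1+e^\xi)$ is convex and log-concave. Jensen's inequality gives $\CC_r(x)\ge\frac12\log(1+x)$, so $v\le3\delta$. Convolution preserves log-concavity, so $\xi\mapsto\log\CC_r(e^\xi)$ is concave. Let $a=\min\{1,1/(8A^2)\}$. Since $\log(1+z)\le z^a/a$, for $x\le\delta^{1/2}$ we have
$$2a\,\CC_r(x)\le x^ae^{a^2r^2/2}\le x^{a/2}.$$
This gives $v\ge\delta^C$. Comparing the slope at $\log x$ with the chord to $0$ gives $x\CC_r'(x)/\CC_r(x)\ge a/4=:\nu$. The same ratio is at most one because $\CC_r$ is concave. Now $2x\CC_r'(x)=\E\{xe^{rg}/(1+xe^{rg})\}$ is within a factor two of $\E\min(1,xe^{rg})$, and $I=2\CC_r'(v)$. This proves (a) and (b).

For (c), use $\partial_r\E F(\xi+rg)=r\E F''(\xi+rg)$, the same identity for $F'$, and the bounds $0\le F''\le F'\le F$ and $|F'''|\le F'$. Implicit differentiation gives $|\partial_r\log v|\le r$, and the other two bounds follow. \qed

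\begin{lemma}
\label{lem: scalar}
Let $U_1$ and $U_2$ be independent centered normal variables with variances $x\sigma^2$ and $(1-x)\sigma^2$, where $x\in[0,1]$ and $0<\sigma\le1$. Fix $w>0$. Let $U=U_1+U_2$, $\mu=we^U$, $m=\E\mu$ and $y\mid U_1,U_2\sim\mathrm{Poisson}(\mu)$. Put $\iota=\log\{p(y\mid U_1)/p(y)\}$.
\begin{enumerate}
\item[\rm(a)] The score $S=\E(y-\mu\mid y,U_1)$ satisfies $\E S^2\le m/\{1+(1-x)m\sigma^2\}$. Also $\E\iota\le\frac x2\log(1+m\sigma^2)$.
\item[\rm(b)] If $x=1$, then $\E\iota\ge\frac12\log(1+m\sigma^2)-\frac12m\sigma^4$.
\item[\rm(c)] If $x\le x_0<1$, then $\E e^\iota\le1+C(x_0)\,x\min(1,m\sigma^2)$.
\end{enumerate}
\end{lemma}
\pf (a) For $x<1$, Gaussian integration by parts shows that $S$ is also the conditional mean of $U_2/\{(1-x)\sigma^2\}$. This variable and $y-\mu$ are uncorrelated, with second moments $1/\{(1-x)\sigma^2\}$ and $m$. Their best convex combination gives the bound on $\E S^2$. For $x=1$ the bound is immediate.

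For $x>0$, the conditional density of $U_1$ given $y$ has mean Fisher information $1/(x\sigma^2)+\E S^2$. A density with Fisher information $j$ has entropy at least $\frac12\log(2\pi e/j)$ \citep{Stam}. As in \citet{Efr}, Jensen's inequality now gives
$$\E\iota\le\tfrac12\log(1+x\sigma^2\E S^2)\le\tfrac12\log\frac{1+m\sigma^2}{1+(1-x)m\sigma^2}\le\tfrac x2\log(1+m\sigma^2).$$

(b) Since $U$ is Gaussian, $\E\iota\ge-\frac12\log\{1-\mathrm{corr}(U,y)^2\}$. Substitute $\mathrm{Cov}(U,y)=m\sigma^2$ and $\mathrm{Var}(y)=m+m^2(e^{\sigma^2}-1)$, and use $e^{\sigma^2}-1-\sigma^2\le\sigma^4$.

(c) Let $H_l$ be the orthonormal Hermite polynomials, evaluated at $U/\sigma$. Expanding the Poisson probabilities in this basis gives
$$\E e^\iota=1+\sum_{l\ge1}x^l\,\E\{\E(H_l\mid y)\}^2.$$
Each expectation is at most one, so the sum is at most $x/(1-x)$. Integration by parts gives $\E(H_l\mid y)=\sigma l^{-1/2}\E\{H_{l-1}\cdot(y-\mu)\mid y\}$. Hence the sum is also at most $x\sigma^2\E(\mu\sum_{l\ge0}x^lH_l^2)$. By Mehler's formula, $\sum_lx^lH_l(z)^2=(1-x^2)^{-1/2}e^{xz^2/(1+x)}$. Since $x_0/(1+x_0)<1/2$, the last bound is at most $C(x_0)xm\sigma^2$. \qed

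\noindent For a center with $1/2\le\|b\|\le2R$ and any cap $L$, let $W=\E w(X)$. Let $\E_w$ denote expectation under the law with density $w/W$ relative to that of $X$. Only the law of $g=X\T b/\|b\|$ is changed. Therefore
\begin{equation}
\|a\|_w^2=\kappa^2\|\Pi_ba\|^2+\|a-\Pi_ba\|^2,\qquad \kappa^2=\E_wg^2.
\label{eq: norm}
\end{equation}
In particular, $\Pi_\LL$ is also the orthogonal projection for $\|\cdot\|_w$ whenever $b\in\LL$. By monotone likelihood ratios, the new law of $g$ is stochastically between $N(0,1)$ and $N(\|b\|,1)$, so $1/2\le\kappa^2\le CR^2$. Since $w$ is log-concave, the new law of $X$ is strongly log-concave, and $X\T a-\E_wX\T a$ is sub-Gaussian with parameter $\|a\|$. Consequently,
\begin{equation}
\E_w\big(|X\T a|^je^{j|X\T a'|}\big)\le C_j\|a\|_w^j\qquad\text{for }j\ge1,\ \|a'\|_w\le1.
\label{eq: moments}
\end{equation}
If $R\,\err(b)\le1/2$, the identity $\|\beta\|^2-\|b\|^2=2\langle b,\beta-b\rangle+\|\beta-b\|^2$ gives $\|\Pi_b(\beta-b)\|\le C\err(b)/R$. Hence
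\begin{equation}
\|\beta-b\|_w\le C\,\err(b).
\label{eq: err}
\end{equation}

\begin{lemma}
\label{lem: step}
Let $D=\|\beta-b\|_w\le1$, let $z$ be given by \eqref{eq: z}, and put $\tau^2=(1+LD^2)/(|B|W)$. For every fixed subspace $\LL$ containing $b$,
$$\E\|\Pi_\LL(z-\beta)\|_w^2\le CD^4+C\tau^2\dim\LL.$$
If $\|\beta\|_0\le k$, then $\E\|\mathcal T_kz-\beta\|^2\le CD^4+C\tau^2s$.
\end{lemma}
\pf Write $\Delta=\beta-b$. In the inner product of $\|\cdot\|_w$, the coordinate of $z-b$ along a unit vector $a$ is
$$\frac1{|B|W}\sum_{i\in B}(X_i\T a)(\widetilde y_i-w_i).$$
Its mean is $\E_w\{X\T a\,(e^{X\T\Delta}-1)\}$. By \eqref{eq: moments}, $\E_w(e^{X\T\Delta}-1-X\T\Delta)^2\le CD^4$, and Bessel's inequality bounds the total squared bias by the same amount. The variance of each coordinate is at most
$$\frac1{|B|W}\E_w\big[(X\T a)^2\{e^{X\T\Delta}+L(e^{X\T\Delta}-1)^2\}\big]\le C\tau^2.$$
This proves the first claim.

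Now take $\LL=\mathrm{span}(b,\beta)$. Given the residuals, $z-\Pi_\LL z$ is centered Gaussian with covariance at most $\sigma^2\Sigma^{-1}$, where $\sigma^2=\sum_i(\widetilde y_i-w_i)^2/(|B|W)^2$ has mean at most $C\tau^2$. The sum of its $2k$ largest squared entries therefore has mean at most $C\tau^2s$. The second claim follows from the first and the inequality $\|\mathcal T_kz-\beta\|_2\le2\max_{|S|\le2k}\|(z-\beta)_S\|_2$. \qed

\subsection{Proof of Proposition \ref{prop: initial}}
The derivative $h'(\eta)$ is the Poisson mean of $y\log(1+1/y)$, read as zero at $y=0$. So $h'$ is increasing, with values in $(0,1)$. By symmetry of $X$, $\E\{h'(X\T a)XX\T\}\succeq h'(0)\Sigma/2$. Hence $G$ is a bijection with Lipschitz inverse. Also $\E[\{1+(X\T\beta/r)^2\}\log^2(1+y)]\le CR^2$. The conditioning argument in Lemma \ref{lem: step} then gives $\|\mathcal T_k\widehat G-G(\beta)\|=O_P(R\sqrt\delta)$. Thus the starting value has $\err(b)=O_P(R^2\sqrt\delta)=o_P(\delta^{1/3})$, and $\widehat v/v\to1$ by Lemma \ref{lem: capacity}(c).

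Suppose that step $j$ starts from a center with $\err(b)\le D_j$. Since $J=O(\log(1/\delta))$, its batch has size at least $cn/(Kj^2)$. By Lemma \ref{lem: capacity},
$$W=D_j^{-2}\,\E\min(1,D_j^2e^{\|b\|g})\ge cD_j^{-2}(2^jM)^{2\nu}\delta.$$
Let $b^+$ be the update \eqref{eq: update}. As $0\le r-\|\Pi_b\beta\|\le D_j^2$, the triangle inequality gives
$$\err(b^+)\le2\|\mathcal T_kz-\beta\|+(R+1)\{\|\Pi_b(z-\beta)\|+D_j^2\}.$$
Condition (C2) implies $R^2\le A^2s/k$. By \eqref{eq: err}, Lemma \ref{lem: step} and Markov's inequality, the conditional probability that $\err(b^+)>D_j/2$ is at most
$$CR^2D_j^2+CKj^2(2^jM)^{-2\nu}.$$
The sum over $j\le J$ is at most $CKM^{-2\nu}+o(1)$. \qed

\subsection{Proof of Theorem \ref{thm: estimation}(a)}
Let $f_a(y\mid x)$ be the likelihood in \eqref{eq: thinned}, and let $f_\pi=\int f_a\,d\pi(a)$. Divergences are averaged over $X$. The first step replaces a mixture by a few of its components.

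\begin{lemma}
\label{lem: sampling}
Let $\ell_a=f_a/f_\beta$. Suppose that $\E_\beta\log^2\ell_a\le B$ and $\E_a\log^2\ell_a\le B$ on the support of $\pi$. If $\pi^N$ is the empirical measure of $N$ independent draws from $\pi$, then
$$\E\,\KL(f_\beta\|f_{\pi^N})\le\KL(f_\beta\|f_\pi)+\eta_NB$$
for a universal sequence $\eta_N\to0$.
\end{lemma}
\pf Let $\widetilde\ell$ be $\ell$ clipped to $[e^{-T},e^{T'}]$. Then $\ell\ge\widetilde\ell\min(1,e^T\ell)$, and both factors are nondecreasing in $\ell$. Chebyshev's sum inequality and Jensen's inequality give
$$-\log\pi^N(\ell)\le-\log\pi^N(\widetilde\ell)+\pi^N\{(-\log\ell-T)_+\}.$$
The last term has mean at most $B/T$. By Taylor's formula, the mean of $-\log\pi^N(\widetilde\ell)$ over the draws is at most $-\log\pi(\widetilde\ell)+e^{2T+2T'}\pi(\log^2\ell)/N$. Finally,
$$\log\pi(\ell)-\log\pi(\widetilde\ell)\le e^T\pi(\ell\,\mathbf 1\{\log\ell>T'\}),$$
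and the right side has mean at most $e^TB/T'^2$. Take $T'=e^T$ and let $T\to\infty$ slowly with $N$. \qed

\noindent The next proposition does not require $\beta$ to be sparse. Put $\varepsilon_K=\{K/(K-4)+K^{-\nu}\}^{1/\nu}-1$, which tends to zero as $K\to\infty$.

\begin{proposition}
\label{prop: local}
Fix $K$. Let $1/2\le\|b\|\le2R$, $\widehat v\sim v\sim v(\|b\|)$ and $L=K/\widehat v$. Suppose that $\beta$ and a finite set $\NN$ satisfy
$$\max_{a\in\NN}\|a-b\|_w=O(\sqrt v),\qquad\min_{a\in\NN}\|a-\beta\|_w=o(\sqrt v),\qquad\log|\NN|\le\{1+o(1)\}s.$$
If $n'\ge(K-4)n_0$, then the three steps of section \ref{sec: refine} give
$$\|\beta-\Pi_\LL\beta\|^2\le\{1+\varepsilon_K+o_P(1)\}v,\qquad\|\widehat\beta-\Pi_\LL\beta\|_w^2=o_P(v).$$
\end{proposition}
\pf Lemma \ref{lem: capacity} gives $W\asymp\delta/v$. Lemma \ref{lem: step} bounds the conditional mean of $\|\widehat\beta-\Pi_\LL\beta\|_w^2$ by $O(v^2+v\sqrt k/s)=o(v)$. It remains to bound $d=\|\beta-\Pi_\LL\beta\|$. Note that $d\le\|\beta-b\|=O(\sqrt v)$.

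\emph{Prediction error.} Take $a,a'\in\NN\cup\{\beta\}$ and put $\xi=X\T(a-a')$. Under $a$ and given $X$, the variable $\log(f_a/f_{a'})$ has mean $\mu_a(\xi-1+e^{-\xi})$ and variance $\mu_a\xi^2$. By \eqref{eq: moments} and $w=O(1/v)$,
\begin{equation}
\KL(f_a\|f_{a'})+\E_a\log^2(f_a/f_{a'})=O(W\|a-a'\|_w^2)=O(\delta).
\label{eq: llr}
\end{equation}
Let $\xi_i$ be $\log(f_\beta/f_{\pi_i})$ at the $i$th training observation, and let $a^*$ be a point of $\NN$ closest to $\beta$. The predictive densities multiply to the marginal likelihood. Hence
$$\sum_i\xi_i\le\log|\NN|+\sum_i\log\frac{f_\beta}{f_{a^*}}(\widetilde y_i\mid X_i)\le s+o_P(s).$$
Given the past, $\xi_i$ has mean $\KL(f_\beta\|f_{\pi_i})$. Its positive part has second moment $O(\delta)$, by Jensen's inequality and \eqref{eq: llr}. So does its negative part, because $(\log x)_+^2\le4(\sqrt x-1)^2$ and the squared Hellinger distance is at most $\KL$. The martingale part of $\sum_i\xi_i$ is therefore $O_P(\sqrt s)$. By convexity,
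$$\KL(f_\beta\|f_{\bar\pi})\le s/n'+o_P(\delta).$$

Divide the draws into $N$ groups of size $N$, and condition on the training sample. By Lemma \ref{lem: sampling}, the divergence from $f_\beta$ to the mixture over one group has mean at most $\KL(f_\beta\|f_{\bar\pi})+o(\delta)$. By Markov's inequality, the probability that every group exceeds $1+N^{-1/2}$ times this bound is at most $(1+N^{-1/2})^{-N}\to0$. So some group has a mixture $f$ with
\begin{equation}
\KL(f_\beta\|f)\le s/n'+o_P(\delta).
\label{eq: KL upper}
\end{equation}

\emph{From prediction error to distance.} The density $f(\cdot\mid X)$ depends on $X$ only through $(X\T a)_{a\in\LL}$. Given these variables, $\widetilde y$ follows the model of Lemma \ref{lem: scalar} with $x=1$, $\sigma=d$ and
$$m=w(X)\exp\{X\T\Pi_\LL(\beta-b)+d^2/2\}.$$
Among all densities that depend only on these variables, the conditional law of $\widetilde y$ minimizes the divergence from $f_\beta$. The minimum is $\E\iota$. By \eqref{eq: moments}, $\E|m-w|=O(W\sqrt v)$, so Lemma \ref{lem: scalar}(b) gives
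$$\KL(f_\beta\|f)\ge\tfrac12\E\log(1+d^2w)-o(\delta).$$
Replacing $w$ by $e^{X\T b}$ increases the logarithm by at most $\log(1+e^{X\T b}/L)$. Hence
$$\KL(f_\beta\|f)\ge\CC_{\|b\|}(d^2)-\CC_{\|b\|}(\widehat v/K)-o(\delta)\ge\CC_{\|b\|}(d^2)-K^{-\nu}\delta-o(\delta).$$
Combine this with \eqref{eq: KL upper} and Lemma \ref{lem: capacity}(a). \qed

\noindent To prove the theorem, fix $K$ and a large $M$, and condition on block 1. On the good event of Proposition \ref{prop: initial}, \eqref{eq: err} gives $\|\beta-b\|_w\le M^2\widehat v^{1/2}$. So $\beta$ is within $o(\sqrt v)$ of $\NN$. A volume bound on each support gives
$$\log|\NN|\le k\log(ep/k)+k\log\{5M^2\log(p/k)\}=\{1+o(1)\}s.$$
Proposition \ref{prop: local} applies and yields
$$\limsup_n\ \sup_{\beta\in\Theta}\PP_\beta\{\|\widehat\beta-\beta\|^2>(1+2\varepsilon_K)v\}\le CKM^{-2\nu}.$$
Choose $M$ as a function of $K$ so that the right side tends to zero as $K\to\infty$. Then let $K=K_n\to\infty$ slowly enough. \qed

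\subsection{Proof of Theorem \ref{thm: upper}}
Fix $K$ and a large $M$, and work on the good event of Proposition \ref{prop: initial}. We have $nW\asymp nI\asymp s/v$ and $\V\asymp\|u\|^2v/s$.

\vspace{2mm}
\noindent\emph{Step 1: the new center.} Let $b$ be the initial estimator, $\LL_0=\mathrm{span}(b,u)$, $b'=\Pi_{\LL_0}z$ and $\Delta=\Pi_{\LL_0}\beta-b'$. By Lemma \ref{lem: step} and $sv=O(1)$, we have $\|\Delta\|_w=O_P(\sqrt{v/s})$. Since $R^2=o(s)$ and $R^2v\to0$, it follows that $\err(b')\le2M\widehat v^{1/2}$ with probability tending to one.

The constant $\kappa$ in \eqref{eq: norm} tends to infinity. Indeed, $\|b\|\to\infty$ and $\log(L)/\|b\|\to\infty$. So for each fixed $T$, the weight $w$ on $\{T+1\le g\le T+2\}$ is eventually at least $e^{\|b\|}$ times its maximum on $\{g\le T\}$. Hence $\|\Pi_b\Delta\|=o_P(\sqrt{v/s})$. The same holds for $\Pi_{b'}\Delta$, because $\|b'-b\|=o_P(1)$.

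Now rename $b'$ as $b$. Since $e\in\LL_0$ is orthogonal to $b$,
\begin{equation}
x_*\T\beta=x_*\T b+\|u_\perp\|\,t+o_P(\V^{1/2}),\qquad t=\langle e,\beta\rangle=O_P(\sqrt{v/s}).
\label{eq: reduction}
\end{equation}
Also $\|u_\perp\|^2/(nI\V)\to1$ in probability. We condition on blocks 1 and 2. By tightness, we may treat $t$ as a deterministic sequence of order $O(\sqrt{v/s})$.

\vspace{2mm}
\noindent\emph{Step 2: a reference law.} Let $\PP_\circ$ be the law of the thinned data in blocks $3,\ldots,K$ under the parameter $\beta^\circ=\beta-te$. Write $\mu^\circ=\mu_{\beta^\circ}$ and $\epsilon_i=\widetilde y_i-\mu^\circ(X_i)$. Let $\mathcal F$ be generated by the $\widetilde y_i$, the $X_i\T a$ with $a\perp e$, and the randomness used for posterior sampling. Then $w_i$, $\epsilon_i$ and $\widehat\epsilon_i$ are $\mathcal F$-measurable. Under $\PP_\circ$, the $Z_i$ are independent standard normal variables, independent of $\mathcal F$.

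Removing the component along $e$ fixes $b$ and does not increase $\|\cdot\|_w$. So Proposition \ref{prop: local} applies under $\PP_\circ$ to each $\widehat\beta^{(l)}$. Let $\LL$ be its subspace and $d_l=\|\beta^\circ-\Pi_\LL\beta^\circ\|$. Then
$$\mu^\circ-\mu_{\widehat\beta^{(l)}}=w\{X\T(\beta^\circ-\Pi_\LL\beta^\circ)+\xi\},\qquad\E_w\xi^2=o_P(v),$$
and the first term in braces is independent of $w$. Given $\LL$ and $\widehat\beta^{(l)}$, an observation in block $l$ therefore satisfies
$$\E\,\widehat\epsilon_i\epsilon_i=\E\frac{w}{1+\widehat vw}+o(W),\qquad\E\,\widehat\epsilon_i^{\,2}=\E\frac{w+d_l^2w^2}{(1+\widehat vw)^2}+o_P(W).$$
By \eqref{eq: moments}, the means of $\epsilon_i^4$, $\widehat\epsilon_i^{\,4}$ and $w_i^2$ are $O_P(W/v)$. Since $nW/v=o(n^2W^2)$, Chebyshev's inequality in each block gives
\begin{equation}
\sum_i\widehat\epsilon_i\epsilon_i=\{1+o_P(1)\}\mathcal J,\qquad
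\frac{1+o_P(1)}{K+1}\le\frac{\sum_i\widehat\epsilon_i^{\,2}}{\mathcal J}\le1+\varepsilon_K+o_P(1).
\label{eq: sums}
\end{equation}
Capping $\mu$ at $K/\widehat v$ multiplies $\mu/(1+\widehat v\mu)$ by a factor between $K/(K+1)$ and one. Hence
\begin{equation}
\frac{K-3}{K+1}-o_P(1)\le\frac{\mathcal J}{nI}\le1+o_P(1).
\label{eq: J}
\end{equation}

\noindent\emph{Step 3: change of measure.} With sums over blocks $3,\ldots,K$,
$$\log\frac{d\PP_\beta}{d\PP_\circ}=t\sum_iZ_i\epsilon_i-\sum_i\mu^\circ(X_i)(e^{tZ_i}-1-tZ_i).$$
Under $\PP_\circ$, both the last sum and $\frac12t^2\sum_i\epsilon_i^2$ have mean $\frac12t^2(K-2)n_0W+o(1)=O(1)$ and variance $O(1/s)$. Define $\QQ$ by
$$\log\frac{d\QQ}{d\PP_\circ}=t\sum_iZ_i\epsilon_i-\frac{t^2}2\sum_i\epsilon_i^2.$$
The law $\QQ$ agrees with $\PP_\circ$ on $\mathcal F$. Given $\mathcal F$, it makes the $Z_i$ independent $N(t\epsilon_i,1)$ variables. Its log-likelihood ratio is tight under $\QQ$, so $\QQ$ is contiguous to $\PP_\circ$. Therefore $d\PP_\beta/d\QQ\to1$ in $\QQ$-probability, which implies $\TV(\PP_\beta,\QQ)\to0$.

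Under $\QQ$, relations \eqref{eq: sums} and \eqref{eq: J} still hold, and
$$\frac{\sum_iZ_i\widehat\epsilon_i-t\sum_i\widehat\epsilon_i\epsilon_i}{(\sum_i\widehat\epsilon_i^{\,2})^{1/2}}$$
is exactly standard normal. Since $t^2\mathcal J=O_P(1)$, replacing $\sum_i\widehat\epsilon_i\epsilon_i$ by $\mathcal J$ changes it by $o_P(1)$. With \eqref{eq: reduction}, this proves asymptotic normality. Relations \eqref{eq: sums} and \eqref{eq: J} also give
$$\widehat\V/\V\le(1+\varepsilon_K)\frac{K+1}{K-3}+o_P(1).$$
Let $K$ and $M$ grow as in the proof of Theorem \ref{thm: estimation}(a). \qed

\noindent If instead $\widehat\beta^{(l)}=b$, then $\sum_i\widehat\epsilon_i^{\,2}\asymp\mathcal J$ with probability tending to one, and the rest of the proof is unchanged. This justifies the claim about the polynomial-time version.

\subsection{Proof of Theorem \ref{thm: estimation}(b)}
Let $r=\|\beta^0\|$ and fix $\varepsilon\in(0,1)$. Choose $\eta>0$ with $(1-\varepsilon)^\nu\le1-5\eta$, and put
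$$v_1=(1-\varepsilon)v,\qquad k_1=\lfloor(1-\eta)k\rfloor,\qquad q=\lfloor p/(4k)\rfloor,\qquad s_1=k_1\log q\sim(1-\eta)s.$$
Rescale the covariates in (C3) to unit variance. Among those outside the support of $\beta^0$, choose $k_1$ disjoint sections of $q$ covariates. The random vector $\Delta$ has one entry $\sqrt{v_1/k_1}$ in each section, at independent uniform positions, and is zero elsewhere. Let $r_1=(r^2-v_1)^{1/2}$ and $\beta=r_1\beta^0/r+\Delta$. Then $\beta\in\Theta(\beta^0)$.

\begin{lemma}
\label{lem: nothing}
Let $\Delta'$ be a draw from the posterior of $\Delta$, and let $\rho=\langle\Delta,\Delta'\rangle/v_1$ be the fraction of sections in which they agree. Then $\E\rho\to0$.
\end{lemma}
\pf Here $w_i=\exp(r_1X_i\T\beta^0/r)$, and $p(y\mid w)$ is the marginal law in Lemma \ref{lem: scalar} with $\sigma^2=v_1$. For a possible value $a$ of $\Delta$, let $\Lambda_a$ be its likelihood divided by $\prod_ip(y_i\mid w_i)$. Let $\bar\Lambda=q^{-k_1}\sum_a\Lambda_a$. This is the likelihood ratio of the marginal law of the data, so $\PP(\bar\Lambda\le e^{-\sqrt s})\le e^{-\sqrt s}$. Fix $\eta'\in(0,\eta)$. It suffices to show that the values $a$ with overlap at least $\eta'$ contribute an amount to $\bar\Lambda$ that is exponentially small in $s$, with probability tending to one. We condition on $\Delta$.

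For a set $\mathcal A$ of sections, let $x=|\mathcal A|/k_1$, and let $U_{i\mathcal A}$ be the part of $X_i\T\Delta$ that comes from $\mathcal A$. Put
$$S_{\mathcal A}=\sum_{i=1}^n\log\frac{p(y_i\mid w_i,U_{i\mathcal A})}{p(y_i\mid w_i)}.$$
Lemmas \ref{lem: scalar}(a) and \ref{lem: capacity} give
$$\E S_{\mathcal A}\le xn\,\CC_{r_1}(v_1e^{v_1/2})\le x(1-3\eta)s_1.$$
Fix $x_0<1$. For $x\le x_0$, each summand $\iota$ has $\E e^\iota\le1+O(\delta)$ by Lemma \ref{lem: scalar}(c), and $\E e^{-\iota}=1$. For $0\le\lambda\le1$ we have $e^{\lambda\iota}\le1+\lambda\iota+\lambda^2(e^\iota+e^{-\iota}-2)$. Hence $\log\E e^{\lambda(S_{\mathcal A}-\E S_{\mathcal A})}=O(\lambda^2s)$. Take $\lambda=\sqrt{k/s}$ and a union bound over at most $2^k$ sets. This gives
\begin{equation}
S_{\mathcal A}\le x(1-3\eta)s_1+o_P(s)\qquad\text{uniformly over }x\le x_0.
\label{eq: SA}
\end{equation}

Suppose that $a$ agrees with $\Delta$ exactly on $\mathcal A$. Its other columns are independent of the outcomes, the $w_i$ and the columns used by $\Delta$. The conditional mean of $\Lambda_a$ given those variables is therefore $e^{S_{\mathcal A}}$. There are at most $q^{(1-x)k_1}$ such $a$. By Markov's inequality and \eqref{eq: SA}, the overlaps in $[\eta',1-\eta]$ contribute at most $\exp\{-3\eta\eta's_1+o_P(s)\}$ to $\bar\Lambda$.

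For larger overlaps we first bound $\Lambda_\Delta$. Take one set $\mathcal A$ with $|\mathcal A|=\lfloor x_0k_1\rfloor$. The difference $\log\Lambda_\Delta-S_{\mathcal A}$ is a log-likelihood ratio, so its negative part has mean at most one. Apply Lemma \ref{lem: scalar}(a) conditionally on $U_{i\mathcal A}$, and then Jensen's inequality. This bounds the mean of the difference by
$$n\,\CC_{r_1}\{(1-x)v_1e^{v_1/2}\}\le\{(1-x_0)^\nu+o(1)\}s.$$
Since $x_0$ can be arbitrarily close to one, Markov's inequality and \eqref{eq: SA} give $\log\Lambda_\Delta\le(1-3\eta)s_1+o_P(s)$. At most $2^ke^{\eta s_1}$ values $a$ have overlap above $1-\eta$, and $\E(\Lambda_a/\Lambda_\Delta)=1$ for each. They contribute at most $\exp\{-2\eta s_1+o_P(s)\}$ to $\bar\Lambda$. \qed

\noindent For any estimator, let $a$ be a unit vector parallel to $\widetilde\beta-r_1\beta^0/r$. Then $\|\widetilde\beta-\beta\|^2\ge v_1-\langle a,\Delta\rangle^2$. The posterior mean of $\langle a,\Delta\rangle^2$ is at most the Frobenius norm of the posterior mean of $\Delta\Delta\T$. Hence $\E\langle a,\Delta\rangle^2\le v_1(\E\rho^2)^{1/2}=o(v)$. Under the prior we obtain $\|\widetilde\beta-\beta\|^2\ge\{1-\varepsilon-o_P(1)\}v$, and $\varepsilon$ is arbitrary. \qed

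\subsection{Proof of Theorem \ref{thm: lower}}
Keep $\varepsilon$, $\eta$ and $\Delta$ from the previous proof, with the sections also avoiding the support of $u$. Fix a small $\omega\in(0,\varepsilon)$. On $k_2=\lfloor\eta k/2\rfloor$ further sections, construct in the same way an independent vector $\Delta_2$ of squared norm $v_2=\omega v$. Let $e_1=\beta^0/r$, let $e_2$ be the unit vector along $u-\Pi_{\beta^0}u$, and let $r_0=(r^2-v_1-v_2)^{1/2}$. Define
$$b(t)=r_0\{\cos(t/r_0)e_1+\sin(t/r_0)e_2\},\qquad\beta(t)=b(t)+\Delta+\Delta_2.$$
For $t=O\{(nI)^{-1/2}\}$ we have $\beta(t)\in\Theta(\beta^0)$. The target $\psi(t)=x_*\T\beta(t)$ is not random, and $\psi'(t)\sim(nI\V)^{1/2}$.

Let $\PP_t$ be the marginal law of the data. Let $\QQ_t$ be the law obtained by replacing $X_i\T\Delta_2$ with $\sqrt{v_2}\,\zeta_i$, where the $\zeta_i$ are unobserved independent standard normal variables. This random effect will control the largest counts.

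\begin{lemma}
\label{lem: frailty}
For small $\omega$, $\limsup_n\sup_t\TV(\PP_t,\QQ_t)\le C(\omega^\nu/\eta)^{1/2}$.
\end{lemma}
\pf By convexity we may condition on $\Delta$. Let $\Lambda_a$ be the likelihood ratio of $\Delta_2=a$ to $\QQ_t$. Put $s_2=k_2\log q$, and let $\widetilde\Lambda$ be the prior mean of $\Lambda_a\mathbf 1\{\log\Lambda_a\le s_2/4\}$. By Lemmas \ref{lem: scalar}(a) and \ref{lem: capacity}, the mean of $\log\Lambda_a$ under $a$ is at most $C\omega^\nu s$. Its negative part has mean at most one. Markov's inequality gives
$$\E_{\QQ}\widetilde\Lambda\ge1-C\omega^\nu/\eta-o(1).$$

Two independent prior draws $a,a'$ have overlap $\rho$ with $k_2\rho\sim\text{Binomial}(k_2,1/q)$. In the notation of Lemma \ref{lem: scalar}, with $x=\rho$ and $\sigma^2=v_2$, we have $\E_\QQ\Lambda_a\Lambda_{a'}=(\E e^\iota)^n$. Use part (c) of that lemma when $\rho\le1/2$, and the truncation otherwise. This gives
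\begin{align*}
\E_\QQ\widetilde\Lambda^2&\le\E e^{C\omega^\nu s\rho}+e^{s_2/4}\,\PP(\rho>1/2)\\
&\le\exp\{(k/q)\,p^{C\omega^\nu/\eta}\}+2^ke^{-s_2/4}.
\end{align*}
For small $\omega$ the right side tends to one, because $k\le p^{1/2-c}$. The lemma follows from $\TV(\PP_t,\QQ_t)\le\E_\QQ(1-\widetilde\Lambda)_+\le\{\E_\QQ(1-\widetilde\Lambda)^2\}^{1/2}$. \qed

\begin{lemma}
\label{lem: circle}
If $|t-t'|=2x(nI)^{-1/2}$ with $x$ fixed, then
$$\TV(\QQ_t,\QQ_{t'})\le2\Phi\big(x/\sqrt{1-\varepsilon}\big)-1+o(1).$$
\end{lemma}
\pf Work under $\QQ_t$. Let $w_i=e^{X_i\T b(t)}$, $\mu_i=w_i\exp(X_i\T\Delta+\sqrt{v_2}\zeta_i)$ and $m_i=\E(\mu_i\mid w_i)$. Integration by parts in $\zeta_i$ gives
\begin{align*}
S_i&:=\E(y_i-\mu_i\mid\text{data})=v_2^{-1/2}\,\E(\zeta_i\mid\text{data}),\\
\bar S_i&:=\E(y_i-\mu_i\mid y_i,w_i)=v_2^{-1/2}\,\E(\zeta_i\mid y_i,w_i).
\end{align*}
The score for $t$ is $\sum_iS_iX_i\T b'(t)$. The unit vector $b'(t)$ is orthogonal to $b(t)$ and to all sections, so the variables $X_i\T b'(t)$ are independent of the vector $S=(S_i)$. The score is therefore $\|S\|_2\,g$, where $g$ is standard normal and independent of $\|S\|_2$. By rotation invariance, its law does not depend on $t$.

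\emph{The length of $\bar S$.} Let $\sigma_n^2=n\E\bar S_1^2$. Lemma \ref{lem: scalar}(a) with $x=0$ and Lemma \ref{lem: capacity}(c) give
$$\sigma_n^2\le n\,\E\frac{m_1}{1+(v_1+v_2)m_1}\le\frac{1+o(1)}{1-\varepsilon}\,nI.$$
The two expressions for $\bar S_i$ show that $\E(\bar S_i^4\mid w_i)=O\{\min(m_i+m_i^2,v^{-2})\}$. So $\E\bar S_i^4=O(I/v)$, and the variance of $\|\bar S\|_2^2$ is $o(n^2I^2)$.

\emph{Comparison of $S$ and $\bar S$.} We claim that $\E(S_i-\bar S_i)^2=o(I)$. Fix $T>1$ and consider three ranges.

On $\{vm_i<1/T\}$, the conditional mean of $(S_i-\bar S_i)^2$ given $w_i$ is at most $\mathrm{Var}(\mu_i\mid w_i)\le Cm_i/T$. This range contributes $O(I/T)$.

On $\{vm_i>T\}$, the conditional mean is at most $1/v_2$. By Lemma \ref{lem: capacity}, this range has probability $O(T^{-\nu}\delta)$ and contributes $O(T^{-\nu}I)$.

The middle range has probability $O(T\delta)$. So it suffices to show that $\E\{v(S_i-\bar S_i)^2\mid w_i\}\to0$ uniformly on it. Let $\mathcal G$ be generated by $X_i$ and the other observations. Let $F_n$ be the conditional law of $X_i\T\Delta/\sqrt{v_1}$ given $\mathcal G$. It is independent of $w_i$. As in \citet{DF}, its characteristic function satisfies
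$$\E\big|\widehat F_n(\theta)-e^{-\theta^2/2}\big|^2=\E e^{-\theta^2(1-\rho)}-e^{-\theta^2},$$
where $\rho$ is the overlap of two independent draws of $\Delta$ given $\mathcal G$. Now $\E\rho=\E\|\E(\Delta\mid\mathcal G)\|^2/v_1$ can only increase if $y_i$ and all the $\zeta_j$ are revealed. After that the model is the one in Lemma \ref{lem: nothing}. Hence $\E\rho\to0$, and $F_n$ converges weakly to $N(0,1)$ in probability.

Given $w_i$ and $X_i\T\Delta/\sqrt{v_1}=z$, the law of $(\zeta_i,y_i)$ has Fisher information at most $CTe^{|z|}$ in $z$. It is thus Lipschitz in total variation on compact sets, uniformly over the middle range. It follows that the laws of $(\zeta_i,y_i)$ given $\mathcal G$ and given $w_i$ differ by $o(1)$ in mean total variation.

Let $\xi=\zeta_i-\E(\zeta_i\mid y_i,w_i)$, and let $\chi$ be any function of $(y_i,\mathcal G)$ bounded by one. If $(\zeta_i,y_i)$ and $\mathcal G$ were independent given $w_i$, then $\xi\chi$ would have conditional mean zero. The variable $\xi$ has conditional second moment at most one under both laws. So $\E(\xi\chi\mid w_i)=o(1)$ uniformly in $\chi$. Taking $\chi=\mathrm{sign}(S_i-\bar S_i)$ gives $\E(\sqrt{v_2}\,|S_i-\bar S_i|\mid w_i)\to0$. The fourth moments are bounded, so the convergence also holds in mean square. Letting $T\to\infty$ proves the claim.

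\emph{Integration along the circle.} We have shown that $\E\big|\|S\|_2-\sigma_n\big|=o(\sqrt{nI})$. For an event $B$, let $F(t)=\QQ_t(B)$. Among events of a given probability, $|\E g\mathbf 1_B|$ is largest for a tail of $g$. Hence
$$|F'(t)|=\big|\E(\|S\|_2\,g\,\mathbf 1_B)\big|\le\sigma_n\,\phi\{\Phi^{-1}(F(t))\}+o(\sqrt{nI}).$$
Clip $F$ to $[a,1-a]$ for a fixed $a>0$. Then $\Phi^{-1}$ of the clipped function has Lipschitz constant at most $\sigma_n+o(\sqrt{nI})$. Therefore
$$|F(t)-F(t')|\le2\Phi\big(x/\sqrt{1-\varepsilon}\big)-1+2a+o(1),$$
uniformly in $B$. Let $a\to0$. \qed

\noindent To finish, fix $x'>x$ and an integer $H$. Let $t_j=2jx'(nI)^{-1/2}$ for $0\le j\le H$. The events $B_j=\{|\widetilde\psi-\psi(t_j)|\le x\V^{1/2}\}$ are disjoint for large $n$. If $q_j$ is the density of $\QQ_{t_j}$, then
$$\sum_j\QQ_{t_j}(B_j)\le\int\max_jq_j\le1+\sum_{j<H}\TV(\QQ_{t_j},\QQ_{t_{j+1}}).$$
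Each $\PP_{t_j}$ is a mixture over points of $\Theta(\beta^0)$ with target $\psi(t_j)$. By Lemmas \ref{lem: frailty} and \ref{lem: circle}, the limit superior in the theorem is at most
$$\frac1{H+1}+2\Phi\big(x'/\sqrt{1-\varepsilon}\big)-1+C(\omega^\nu/\eta)^{1/2}.$$
Let $\omega\to0$ first, and then $H\to\infty$, $\varepsilon\to0$ and $x'\to x$. \qed

\subsection{Proof of Proposition \ref{prop: phases}}
Write $t=t_n$, so that $\delta\sim\phi(t)/t$.

(a) Fix $\lambda>0$ and take $x=\lambda\delta e^{-r^2/2}$. Exponential tilting gives
$$2\CC_r(x)=\lambda\delta\,\E\frac{\log(1+\xi)}{\xi},\qquad2\CC_r'(x)=e^{r^2/2}\,\E\frac1{1+\xi},\qquad\xi=xe^{r^2+rg}.$$
Here $\log\xi=rg-(t^2-r^2)/2-\log t+O(1)$. This tends to $-\infty$ when $g<a$ and to $+\infty$ when $g>a$. Both expectations therefore tend to $\Phi(a)$. By monotonicity in $\lambda$, the root $v$ corresponds to $\lambda\to2/\Phi(a)$. The claim for $I=2\CC_r'(v)$ follows.

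(b) Take $x=\lambda e^{-rt}$ and substitute $g=t+z/t$. Since $\theta>1$, dominated convergence gives
\begin{align*}
\frac{2\CC_r(x)}\delta&\to\int_\R\log(1+\lambda e^{\theta z})e^{-z}dz=\frac{\pi\lambda^{1/\theta}}{\sin(\pi/\theta)},\\
\frac{2x\CC_r'(x)}\delta&\to\int_\R\frac{\lambda e^{\theta z}}{1+\lambda e^{\theta z}}e^{-z}dz=\frac{\pi\lambda^{1/\theta}}{\theta\sin(\pi/\theta)}.
\end{align*}
The first limit equals $2$ at $\lambda=\{2\sin(\pi/\theta)/\pi\}^\theta$, and there the second equals $2/\theta$. This proves (b).

Formula \eqref{eq: exponents} follows from (a), (b) and Lemma \ref{lem: capacity}(b) when $\theta\ne1$. The case $\theta=1$ follows because $v(r)$ is decreasing. \qed

\end{document}
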